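\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\bdry{\textnormal{bdry}\,}
\def\CO{\mathcal{C}}

\begin{document}

\title{Quasiconvexity of the Boundaries of Smooth Moving Sweeping Sets:\\ A Sharp Dimension-Free Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nour's analysis of a numerical method for controlled sweeping processes \cite{nour} uses a uniform quasiconvexity estimate for the boundaries of the moving constraint sets, with a constant exponential in the dimension $n$. We determine when this dependence can be removed. Consider $\CO^{1,1}$ sublevel sets with connected boundary, and let $\kappa$ be the ratio of the radius of a ball containing them to the prox-regularity radius given by the hypotheses. The best constant is of order $\min\{n,(1+2\sqrt2-\kappa)^{-1}\}$ for $\kappa\le1+2\sqrt2$, and is exponential in $n$ for every $\kappa>1+2\sqrt2$. For sets that start as a ball and move for a normalized time $\tau$, we prove the dimension-free bound $O(\kappa^2e^{\tau/2})$. In the worst case over all dimensions, exponential growth in $\tau$ occurs exactly when $\kappa\ge1+2\sqrt2$, and $\frac12$ is the smallest exponent valid for all $\kappa$. We also show that the monotonicity inequality for which the estimate was introduced holds without any quasiconvexity constant.
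\end{abstract}

\section{Introduction}

We study the geometry of the constraints in the controlled sweeping process
$$\dot x(t)\in f(x(t),u(t))-N_{C(t)}(x(t)),\qquad C(t)=\bigcap_{i=1}^rC_i(t),\qquad t\in[0,T],$$
where $C_i(t):=\{x\in\R^n:\psi_i(t,x)\le0\}$. The setting is that of hypothesis (H3) of \cite{nour}. Each $C_i(t)$ has a connected boundary and lies in a fixed ball of radius $R$. The function $\psi_i$ is $M_t$-Lipschitz in $t$, and its gradient in $x$ is $2M_\psi$-Lipschitz and has norm greater than $2\eta$ on $\bdry C_i(t)$. We ask for the smallest $\beta$ such that any two points $x,y\in\bdry C_i(t)$ are joined in $\bdry C_i(t)$ by a curve of length at most $\beta\|x-y\|$.

This constant arises in the exponential penalty method. The method was proposed for smooth convex sets by de Pinho, Ferreira and Smirnov \cite{pinho}, and was carried over to nonconvex and nonsmooth sets by Nour and Zeidan \cite{nz1,nz2}, who used quasiconvexity to obtain a one-sided Lipschitz bound for the penalty term. To treat moving sets, Nour \cite[Lemma 5.1]{nour} proved that $\beta$ can be chosen independently of $t$. His covering argument gives a constant of order $(1+8R/\rho_0)^n$, where $\rho_0$ is a chart radius, and this constant enters an exponent in the discretization estimate \cite[Proposition 5.6]{nour}.

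Related questions have been studied for sets of positive reach \cite{federer}. The sharp \emph{local} comparison between intrinsic and Euclidean distances is given by Boissonnat, Lieutier and Wintraecken \cite{blw}. Global volume and covering bounds, with constants depending on the ambient dimension, appear in \cite[Lemmas 3 and 4]{krw}; see also \cite[Section 5]{platt} for intrinsic distances. Gerlach and von der Mosel \cite{gvdm} found the longest curves of certain prescribed thicknesses on the two-dimensional sphere. Dimension-free thresholds are known for packings of balls, by Rankin \cite{rankin}, and for the normal curvatures of tori immersed in a ball, by Gromov and Petrunin (see \cite{petrunin}). We know of no earlier threshold of this kind for intrinsic distances.

Our aim is to find how far \cite[Lemma 5.1]{nour} can be improved. The answer depends on the two dimensionless numbers
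\begin{equation}\label{params}
\kappa:=\frac{RM_\psi}{\eta}\qquad\hbox{and}\qquad\tau:=\frac{M_tM_\psi T}{2\eta^2}.
\end{equation}
With the inequalities of (H3) taken in their non-strict form, the best constant is bounded in $n$ for $\kappa<1+2\sqrt2$, linear in $n$ for $\kappa=1+2\sqrt2$, and exponential in $n$ beyond this value. For sets that start as a ball, in arbitrary dimension, the worst exponential rate of growth in $\tau$ jumps at the same value from $0$ to at least $1/\sqrt8$. It never exceeds $\frac12$, and it tends to $\frac12$ as $\kappa\to\infty$.

Packing and projection arguments applied to the boundary itself give only the range $\kappa<\sqrt2$ and the rate $1$. We apply them instead to the centers of the inner and outer tangent balls, which form sets with twice the prox-regularity radius, and return to the boundary by a topological argument. The lower bounds come from long thick curves, one of which has infinite length and lies on a Hilbert sphere of exactly Rankin's critical radius.

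Section~\ref{hyp} fixes the notation and the hypotheses, and Section~\ref{main} states the results. The curves are constructed in Section~\ref{examples}. The proofs are completed in Section~\ref{proofs}, and Section~\ref{concl} lists what remains open.

\section{Basic Notations and Definitions--Hypotheses}\label{hyp}

\subsection{Basic Notations and Definitions}

We write $B_\rho(x)$ and $\bar B_\rho(x)$ for open and closed Euclidean balls, and omit the center when it is $0$. Let $S\subset\R^n$ be nonempty and closed. The distance from $z$ to $S$ is $d(z,S)$. The \emph{intrinsic distance} $d_S(x,y)$ is the infimum of the lengths of the curves in $S$ from $x$ to $y$; it is attained when finite. The intrinsic diameter and the \emph{quasiconvexity constant} of $S$ are
$$D(S):=\sup_{x,y\in S}d_S(x,y)\qquad\hbox{and}\qquad q(S):=\sup_{x,y\in S,\ x\ne y}\frac{d_S(x,y)}{\|x-y\|}\ge1.$$
We call $S$ $\rho$-\emph{prox-regular} when $\<\zeta,y-x\>\le\frac{\|\zeta\|}{2\rho}\|y-x\|^2$ for all $x,y\in S$ and all proximal normals $\zeta$ to $S$ at $x$. Finally, $P_n(a)$ is the largest number of points of $\bar B_a\subset\R^n$ with mutual distances at least $2$.

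We use the following known facts.
\begin{enumerate}[(F1)]
\item \cite[Theorems 4.8 and 4.18]{federer} The set $S$ is $\rho$-prox-regular if and only if each $z$ with $d(z,S)<\rho$ has a unique nearest point $\Pi_S(z)$ in $S$. In that case $\frac12d(\cdot,S)^2$ has gradient $z-\Pi_S(z)$ at such points, and $\Pi_S$ is $\frac{\rho}{\rho-h}$-Lipschitz on $\{d(\cdot,S)\le h\}$ for $h<\rho$.
\item \cite[Theorem 1]{blw} The set $S$ is $\rho$-prox-regular if and only if
$$d_S(x,y)\le2\rho\arcsin\frac{\|x-y\|}{2\rho}\quad\hbox{for all }x,y\in S\hbox{ with }\|x-y\|<2\rho.$$
In particular, $d_S$ is then finite on each connected component of $S$.
\item \cite{rankin} We have $P_n(a)\le\frac2{2-a^2}$ for $a<\sqrt2$, $P_n(\sqrt2)\le2n+2$, and $\limsup_nP_n(a)^{1/n}\le a/\sqrt2$ for $a>\sqrt2$.
\end{enumerate}
Rankin's bounds concern points on a sphere. They give (F3) because the lift $x\mapsto(x,\sqrt{a^2-\|x\|^2})$ to the sphere of radius $a$ in $\R^{n+1}$ does not decrease distances.

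\subsection{Hypotheses}

Quasiconvexity concerns one constraint at a time, so we drop the index $i$. Let $n\ge2$, $\kappa\ge1$ and $\tau\ge0$. Let $\psi\colon[0,\tau]\times\R^n\to\R$ be continuous, and $\CO^{1,1}$ in $x$. The family $C(t):=\{x:\psi(t,x)\le0\}$ is called $\kappa$-\emph{admissible} if the following hold for all $t,s\in[0,\tau]$.
\begin{enumerate}[label=\textbf{A\arabic*}:]
\item $\emptyset\ne C(t)\subset\bar B_\kappa$, and $\Sigma(t):=\bdry C(t)$ is connected.
\item For $x,y\in B_{2\kappa}$, we have $|\psi(t,x)-\psi(s,x)|\le|t-s|$ and $\|\nabla_x\psi(t,x)-\nabla_x\psi(t,y)\|\le\|x-y\|$.
\item $\|\nabla_x\psi(t,x)\|\ge1$ whenever $\psi(t,x)=0$.
\end{enumerate}

\begin{remark}
These conditions are a normalization of \cite[(H3)]{nour}. If $\psi_i$ satisfies (H3) and $\rho:=\eta/M_\psi$, then
$$\psi(t,x):=\frac1{2\eta\rho}\,\psi_i\Big(\frac{2\eta\rho}{M_t}\,t,\ \rho x\Big)$$
satisfies (A1)--(A3) with $\kappa$ and $\tau$ given by \eqref{params}. Conversely, all our examples satisfy (A2) on the whole of $\R^n$. They therefore satisfy (H3), strict inequalities included, with $r=1$, $M_t=1$, $M_\psi=\frac12$, any $\eta<\frac12$ and any $R>\kappa$.
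\end{remark}

\section{Main Results}\label{main}

Put
$$\kappa_*:=1+2\sqrt2\qquad\hbox{and}\qquad a:=\frac{\kappa-1}2,$$
so that $\kappa=\kappa_*$ corresponds to $a=\sqrt2$. Let $\beta_n(\kappa)$ be the supremum of $q(\Sigma(t))$ over all $\kappa$-admissible families in $\R^n$, all horizons $\tau$ and all $t\in[0,\tau]$. This is the best constant in the normalized form of \cite[Lemma 5.1]{nour}.

\begin{theorem}\label{th1}
For $n\ge2$ and $\kappa\ge1$, we have
\begin{equation}\label{upper}
\beta_n(\kappa)\le600\,\kappa\,P_n(a).
\end{equation}
Moreover, the following hold, and the lower bounds are realized by sets independent of $t$.
\begin{enumerate}[$(i)$]
\item There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$ and $1\le\kappa\le\kappa_*$,
$$c_1\min\Big\{n,\frac1{\kappa_*-\kappa}\Big\}\le\beta_n(\kappa)\le c_2\min\Big\{n,\frac1{\kappa_*-\kappa}\Big\},$$
where $1/0:=\infty$.
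\item For $\kappa>\kappa_*$,
$$1<\frac{a^2}{2\sqrt{a^2-1}}\le\liminf_{n\to\infty}\beta_n(\kappa)^{1/n}\le\limsup_{n\to\infty}\beta_n(\kappa)^{1/n}\le\frac a{\sqrt2}.$$
\end{enumerate}
\end{theorem}

The lower base in $(ii)$ equals $1/\sin\theta$, where $\sin(\theta/2)=1/a$. This is the base of the classical Chabauty--Shannon--Wyner lower bound for spherical codes of angle $\theta$; see \cite[Chapter 1]{cs}. By \eqref{upper}, a larger lower base would yield spherical codes that beat that bound by an exponential factor.

For a moving set, a dimension-free bound can be recovered from the initial shape, at the price of a dependence on $\tau$. Let $\beta^\circ(\kappa,\tau)$ be the supremum of $q(\Sigma(\tau))$ over all $n\ge2$ and all $\kappa$-admissible families on $[0,\tau]$ for which $C(0)$ is a ball of radius $1$.

\begin{theorem}\label{th2}
Every $\kappa$-admissible family, in any dimension $n\ge2$, satisfies
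\begin{equation}\label{growth}
q(\Sigma(\tau))\le500\,\kappa^2e^{\tau/2}\,q(\Sigma(0)).
\end{equation}
If $\kappa<\kappa_*$, then $\beta^\circ(\kappa,\tau)\le c_2/(\kappa_*-\kappa)$ for all $\tau$. If $\kappa\ge\kappa_*$, then for all $\tau\ge0$,
\begin{equation}\label{growthlow}
\beta^\circ(\kappa,\tau)\ge\frac{e^{\lambda(\kappa)\tau}}{6\kappa},\qquad\hbox{where}\quad\lambda(\kappa):=\sqrt{\frac14-\frac1{(\kappa-1)^2}}\ge\frac1{\sqrt8}.
\end{equation}
In particular, no exponent smaller than $\frac12$ makes \eqref{growth} true for all $\kappa$, even if $500\kappa^2$ is replaced by an arbitrary function of $\kappa$.
\end{theorem}

The same constructions give the threshold for general prox-regular sets.

\begin{corollary}\label{cor}
For $n\ge2$, let $D_n(a)$ be the supremum of $D(S)$ over the connected $1$-prox-regular sets $S\subset\bar B_a\subset\R^n$. For $1\le a\le\sqrt2$, $D_n(a)$ lies between two absolute positive multiples of $\min\{n,(\sqrt2-a)^{-1}\}$. For $a>\sqrt2$, it satisfies the bounds of Theorem~\ref{th1}$(ii)$.
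\end{corollary}

Thus, for $\kappa\ge\kappa_*$, no refinement of the covering argument can give a constant that depends on $\kappa$ alone. The numerical method does not have to inherit this obstruction. Quasiconvexity enters its analysis through \cite[Lemma 5.3]{nour}, which is inequality \eqref{mono} below with an extra factor $r\beta$ on the right. This factor can be dropped. We use the original, unnormalized data, and $M>0$ is the constant of \cite{nour}.

\begin{proposition}\label{bypass}
Let $\gamma>0$ and $\Phi(x):=\sum_{i=1}^re^{\gamma\psi_i(t,x)}$, where each $\nabla_x\psi_i(t,\cdot)$ is $2M_\psi$-Lipschitz on $B_R$. For all $x,y\in B_R$ with $\Phi(x),\Phi(y)\le\frac{2M}{\eta\gamma}$, we have
\begin{equation}\label{mono}
\<\nabla\Phi(y)-\nabla\Phi(x),y-x\>\ge-\frac{4MM_\psi}\eta\|y-x\|^2.
\end{equation}
No connectedness assumption is needed.
\end{proposition}

\section{Examples}\label{examples}

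The sets that give our lower bounds are tubes around the curves constructed here.

Consider a regular $\CO^2$ curve in a Hilbert space, with curvature at most $k\in(0,1]$. Along an arc of length $l\le\pi/k$, the tangent at arc distance $u$ from the midpoint makes an angle at most $ku$ with the tangent at the midpoint. Hence the chord of this arc has length at least
\begin{equation}\label{chord}
2\int_0^{l/2}\cos(ku)\,du=\frac2k\sin\frac{kl}2\ge2\sin\frac{\min\{l,\pi\}}2.
\end{equation}
This is a special case of Schur's comparison theorem.

We call a regular $\CO^2$ curve on a compact interval a \emph{rope} if, for some $k\in(0,1]$, its curvature is at most $k$ and each of its arcs of length at least $\pi/k$ has chord at least $2$. By \eqref{chord}, an arc of a rope with chord $c<2$ has length at most $2\arcsin(c/2)$. So a rope in $\R^n$ is a simple arc, and it is $1$-prox-regular by (F2). Subarcs of ropes are ropes.

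\begin{example}[An infinite curve at the critical radius]\label{ex1}
There are constants $c_0>0$, $K_0\ge1$, $k_0<1$ and a $\CO^2$ curve $\Gamma=(\Gamma_j)_{j\in\Z}\colon\R\to\ell^2(\Z)$ with the following properties.
\begin{enumerate}[(a)]
\item $\|\Gamma\|\equiv\sqrt2$, $\|\Gamma'\|\equiv1$, $\|\Gamma''\|\equiv k_0$, and $\sum_j\Gamma_j\equiv c_0$.
\item $\<\Gamma(s),\Gamma(s')\>\le0$ whenever $|s-s'|\ge3$.
\item Each $\Gamma_j$ is supported in an interval of length less than $13$. On an interval of length $L\ge1$, at most $K_0L$ of the $\Gamma_j$ are not identically zero.
\end{enumerate}
In particular, every compact arc of $\Gamma$ is a rope, with $k=1$.

To construct $\Gamma$, take $\e\ge0$ and define
$$\phi_\e(x):=(1+\cos x)\big(2\sin x+\e(1+\cos x)\big)\ \hbox{ for }|x|\le\pi,\qquad\phi_\e(x):=0\ \hbox{ otherwise}.$$
This function is $\CO^2$, since the formula vanishes to third order at $\pm\pi$. For an integer $J\ge5$, put $G(x):=(\phi_\e(x-2\pi j/J))_{j\in\Z}$. On $[-\pi,\pi]$, $\phi_\e$ is a trigonometric polynomial of degree $2$. Averaging over $J$ equally spaced points is exact in degree at most $4$, so
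$$\|G^{(i)}(x)\|^2=Jm_i\quad(i=0,1,2)\qquad\hbox{and}\qquad\sum_jG_j(x)=\tfrac32\e J,$$
where $m_i$ is the mean of $(\phi_\e^{(i)})^2$ over $[-\pi,\pi]$. Since $\phi_0=2\sin x+\sin2x$ there, $(m_0,m_1,m_2)\to(\frac52,4,10)$ as $\e\to0$. Set
$$\omega:=\sqrt{\frac{2m_1}{m_0}}\qquad\hbox{and}\qquad\Gamma(s):=\sqrt{\frac2{Jm_0}}\;G\Big(\frac s\omega\Big).$$
Then $\|\Gamma\|^2=2$, $\|\Gamma'\|=1$, and $\|\Gamma''\|^2=m_0m_2/(2m_1^2)\to\frac{25}{32}$, while $\omega\to4/\sqrt5$. For small $\e>0$ we thus have (a), $2\pi\omega<13$ and $3/\omega>\pi/2$. Property (c) follows, with $K_0$ depending on $J$.

For (b), it suffices to choose $\e$ and $J$ so that $\<G(x_1),G(x_2)\>\le0$ whenever $x:=|x_1-x_2|\ge\pi/2$.

\smallskip\noindent\underline{Case 1:} $x\ge3\pi/2$. On $(-\pi,\pi)$ we have $\phi_\e(u)=(1+\cos u)^2(2\tan\frac u2+\e)$. For small $\e$, the sets $\{\phi_\e>0\}$ and $\{\phi_\e<0\}$ are therefore intervals of length less than $3\pi/2$. Hence every product $G_j(x_1)G_j(x_2)$ is nonpositive.

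\smallskip\noindent\underline{Case 2:} $\pi/2\le x\le3\pi/2$. As $\e\to0$ and $J\to\infty$, the Riemann sum $\frac{2\pi}J\<G(x_1),G(x_2)\>$ converges, uniformly in $x_1$ and $x_2$, to
$$K(x):=\int_\R\phi_0\big(u+\tfrac x2\big)\phi_0\big(u-\tfrac x2\big)\,du=4\int_Iw^3\,(c-\cos u)\,du.$$
Here $c:=\cos\frac x2$, $w(u):=c+\cos u$, and $I:=[-\pi+\frac x2,\pi-\frac x2]$. We used the identities
$$\big(1+\cos(u+\tfrac x2)\big)\big(1+\cos(u-\tfrac x2)\big)=w^2,\qquad\sin(u+\tfrac x2)\sin(u-\tfrac x2)=c^2-\cos^2u.$$
The function $w$ vanishes at the ends of $I$, and $0\le w\le1+\cos u$ on $I$. Integration by parts gives
$$\int_Iw^3\cos u\,du=3\int_Iw^2\sin^2u\,du\ge3\int_Iw^3(1-\cos u)\,du.$$
Thus $\int_Iw^3\cos u\ge\frac34\int_Iw^3$, and $K(x)\le(4c-3)\int_Iw^3<0$ because $c\le1/\sqrt2$. By continuity, $K$ is bounded above by a negative number on $[\pi/2,3\pi/2]$. Fixing $\e>0$ small and $J$ large proves (b).
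\end{example}

\begin{example}[Ropes of exponential length]\label{ex2}
Let $a>\sqrt2$, define $\theta\in(0,\pi/2)$ by $\sin(\theta/2)=1/a$, and let $\theta<\theta'<\pi/2$. We show that, for some $c>0$ and all large $n$, the ball $\bar B_a\subset\R^n$ contains a rope of length at least $c(\sin\theta')^{-n}$.

We map the curve $\Gamma$ of Example~\ref{ex1} into $\R^n$ by a random linear map, in the spirit of Johnson and Lindenstrauss \cite{jl}. Let $(e_j)$ be the standard basis of $\ell^2(\Z)$. Define $V$ on finitely supported sequences by taking the $Ve_j$ to be independent centered Gaussian vectors in $\R^n$ with covariance $\frac1n\mathrm{Id}$, and put $X:=V\Gamma$.

Let $\delta\in(0,\frac12)$ be small, depending only on $a$ and $\theta'$, and let $s_i:=i\delta$ for $i=1,\dots,m$. Let $W_i$ be the span of those $e_j$ for which $\Gamma_j\not\equiv0$ on $[s_i-15,s_i+15]$. We consider two kinds of bad events.
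\begin{enumerate}[$\bullet$]
\item $F_i$: there are $w,w'\in W_i$ with $|\<Vw,Vw'\>-\<w,w'\>|>\delta\|w\|\|w'\|$.
\item $F_{ij}$, for $s_j-s_i\ge13$: the angle between $X(s_i)$ and $X(s_j)$ is less than $\theta'$.
\end{enumerate}
Since $\dim W_i\le30K_0$, the law of large numbers gives $\mathbb P(F_i)\le\epsilon_n$, where $\epsilon_n\to0$ does not depend on $i$. In $F_{ij}$, the two vectors are independent and isotropic by (c). Hence $\mathbb P(F_{ij})$ is the normalized measure of a spherical cap of angle $\theta'$, which is at most $(\sin\theta')^{n-1}$.

By (c), $W_i$ and $W_j$ share no basis vector when $|s_i-s_j|\ge43$. Put $H:=2(86/\delta+1)$. Each bad event is then independent of the family obtained by deleting at most $H$ events of the first kind and $Hm$ of the second, itself included. Choose
$$m:=\big\lfloor(8H)^{-1}(\sin\theta')^{1-n}\big\rfloor.$$
For large $n$, the probabilities of the deleted events sum to at most $H\epsilon_n+\frac18\le\frac14$. Under this condition the Lov\'asz local lemma \cite[Lemma 5.1.1]{as}, applied with the weights $2\,\mathbb P(F)$, shows that with positive probability no bad event occurs. Fix such a $V$.

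On $[s_1,s_m]$ we now have
$$\big|\|X\|^2-2\big|\le2\delta,\qquad\big|\|X'\|^2-1\big|\le\delta,\qquad\|X''\|\le k_0\sqrt{1+\delta}.$$
For small $\delta$, the curvature of $X$ is at most $\|X''\|/\|X'\|^2\le1$, and an arc of $X$ of length at least $\pi$ has parameter length at least $3$.

If $3\le|s-s'|\le14$, then $\Gamma(s)$ and $\Gamma(s')$ lie in a common $W_i$, so $\<X(s),X(s')\>\le2\delta$ by (b). If $|s-s'|>14$, passing to the nearest grid points gives $\<X(s),X(s')\>\le2\cos\theta'+O(\delta)$, with an absolute implied constant. Put $\mu:=a/\sqrt{2(1+\delta)}$. Since $2a^2(1-\cos\theta)=4$, for small $\delta$ we have $\mu\ge1$ and
$$\|\mu X(s)-\mu X(s')\|^2\ge2a^2(1-\cos\theta')-O(a^2\delta)>4\quad\hbox{whenever }|s-s'|\ge3.$$
Therefore $\mu X$ is a rope in $\bar B_a$, with $k=1/\mu$. Its length is at least $(m-1)\delta\sqrt{1-\delta}$, as required.
\end{example}

\begin{example}[Ropes that lengthen exponentially in time]\label{ex3}
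Let $a\ge\sqrt2$, $\frac1{a^2-1}<p\le\frac32$, $\sigma:=\frac1{a\sqrt p}$, and $t_1\ge0$. For all large $n$ we construct a map $Y_n\colon[0,t_1]\times[0,1]\to\bar B_a\subset\R^n$ such that:
\begin{enumerate}[$\bullet$]
\item each $Y_n(t,\cdot)$ is a rope;
\item $Y_n$ is $1$-Lipschitz in $t$, and $Y_n(0,\cdot)$ is $1$-Lipschitz;
\item the length of $Y_n(t_1,\cdot)$ tends to $e^{\sigma t_1}$ as $n\to\infty$.
\end{enumerate}
We start from a self-similar family of screw lines, in the sense of von Neumann and Schoenberg \cite{vns}. Regard $\mathcal H:=L^2((0,\infty),d\xi/\xi;\mathbb C)$ as a real Hilbert space. Let $g(\xi)$ be the positive multiple of $\xi^pe^{-\xi^2/2}$ with $\|g\|=1$, and define
$$Y(t,s)(\xi):=a\,g(e^{-\sigma t}\xi)\,e^{\mathrm i\sigma s\xi}.$$
By dominated convergence, $Y$ is a $\CO^2$ map into $\mathcal H$. Under the probability measure $g^2d\xi/\xi$, the variable $\xi^2$ has the Gamma distribution of shape $p$, with mean and variance both equal to $p$. Since $\xi g'=(p-\xi^2)g$ and $d\xi/\xi$ is dilation invariant, we obtain
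$$\|Y\|=a,\qquad\|\partial_tY\|=1,\qquad\|\partial_sY\|=e^{\sigma t},\qquad\|\partial_s^2Y\|=ke^{2\sigma t},\quad\hbox{where }k:=\frac1a\sqrt{\frac{p+1}p}<1.$$
So $Y(t,\cdot)$ has curvature $k$. An arc of length $l$ of this curve has squared chord $2a^2(1-\varphi(\sigma l))$, where
$$\varphi(x):=\int_0^\infty\cos(x\xi)\,g(\xi)^2\,\frac{d\xi}\xi=\sum_{j\ge0}\frac{(p)_j}{(\frac12)_j\,j!}\Big(-\frac{x^2}4\Big)^j=e^{-x^2/4}\sum_{j\ge0}\frac{(\frac12-p)_j}{(\frac12)_j\,j!}\Big(\frac{x^2}4\Big)^j.$$
Here $(\cdot)_j$ is the rising factorial, and the last equality is Kummer's transformation.

If $p\le\frac12$, the last series shows that $\varphi>0$. If $\frac12<p\le\frac32$, its coefficients with $j\ge1$ are nonpositive and the one with $j=1$ is negative, so $e^{x^2/4}\varphi(x)$ is strictly decreasing for $x\ge0$. In both cases, $\varphi(x)\ge0$ implies $\varphi>0$ on $[0,x)$. The first series gives $\varphi'(0)=0$ and $2\varphi''+x\varphi'+2p\varphi=0$, that is, $(e^{x^2/4}\varphi')'=-pe^{x^2/4}\varphi$. Consequently, $\varphi$ is decreasing on $[0,x]$ whenever $\varphi(x)\ge0$.

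We claim that every arc of length $l\ge\pi$ has chord strictly greater than $2$. For $l=\pi$, \eqref{chord} bounds the chord below by $\frac2k\sin\frac{k\pi}2>2$. Let $l>\pi$. If $\varphi(\sigma l)\ge0$, then $\varphi(\sigma l)\le\varphi(\sigma\pi)$, so the chord is at least the chord for $l=\pi$. Otherwise it exceeds $\sqrt2a\ge2$. This proves the claim.

Finally, let $Y_n$ be the orthogonal projection of $Y$ onto the span of the first $n$ vectors of an orthonormal basis of $\mathcal H$. Projection preserves the upper bounds on $\|Y\|$, $\|\partial_tY\|$ and $\|\partial_sY\|$. Moreover, $Y_n\to Y$ in $\CO^2([0,t_1]\times[0,1])$ by compactness. Thus the lengths converge, and for large $n$ all the curves $Y_n(t,\cdot)$ are regular with curvature less than $1$. If, for infinitely many $n$, one of them had an arc of length at least $\pi$ with chord less than $2$, a convergent subsequence would contradict the claim. Hence they are ropes, with $k=1$.
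\end{example}

\section{Proofs of the Main Results}\label{proofs}

\subsection{Preparatory Results}

Let $C(t)$ be $\kappa$-admissible. By (A3), $\Sigma(t)=\{\psi(t,\cdot)=0\}$ is a $\CO^1$ hypersurface with continuous unit normal $\nu:=\nabla_x\psi/\|\nabla_x\psi\|$. Let $b(t,\cdot)$ be the signed distance to $\Sigma(t)$, negative in the interior of $C(t)$. It is $1$-Lipschitz. Define
$$A(t):=\{z:b(t,z)\le-1\}\qquad\hbox{and}\qquad E(t):=\{z:b(t,z)\ge1\}.$$
We omit $t$ when it is fixed. The first lemma records the basic properties of these parallel sets.

\begin{lemma}\label{parallel}
\begin{enumerate}[$(i)$]
\item For $x\in\Sigma$, we have $x-\nu(x)\in A$ and $x+\nu(x)\in E$. Also, $A\subset\bar B_{\kappa-1}$ and $E\supset\R^n\setminus B_{\kappa+1}$.
\item $\Sigma$ is $1$-prox-regular, and $A$ and $E$ are $2$-prox-regular.
\item $d(z,A)=(1+b(z))^+$ if $b(z)\le1$, and $d(z,E)=(1-b(z))^+$ if $b(z)\ge-1$. Moreover, $E=\{d(\cdot,A)\ge2\}$.
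\item $|b(t,z)-b(s,z)|\le|t-s|$ for all $t$, $s$ and $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\Sigma$ and $z\in B_{2\kappa}$, (A2) gives
\begin{equation}\label{taylor}
|\psi(z)-\<\nabla\psi(x),z-x\>|\le\tfrac12\|z-x\|^2.
\end{equation}
By (A3), it follows that $\pm\psi>0$ on $B_1(x\pm\nu(x))\cap B_{2\kappa}$. Since $C\subset\bar B_\kappa$, the ball $B_1(x+\nu(x))$ misses $C$. The ball $B_1(x-\nu(x))$ meets $C$ and misses $B_{2\kappa}\setminus\bar B_\kappa$, so by connectedness it lies in $C$. Hence $b(x+u\nu(x))=u$ for $|u|\le1$, and $(i)$ follows.

Let $|b(z)|\le1$, and let $x$ be a nearest point to $z$ in $\Sigma$. Then $z=x+b(z)\nu(x)$. So $z$ lies on the segment from $x-\nu(x)\in A$ to $x+\nu(x)\in E$, whose length $2$ is the distance between $A$ and $E$. The triangle inequality gives $(iii)$. If $|b(z)|<1$, its equality case shows that these endpoints are the unique nearest points to $z$ in $A$ and in $E$. Their midpoint $x$ is then unique as well. Every $z$ with $0<d(z,A)<2$ or $0<d(z,E)<2$ satisfies $|b(z)|<1$, so (F1) yields $(ii)$.

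For $(iv)$, let $x\in\Sigma(t)$, $0<h:=|t-s|\le\frac14$, and $u:=h+h^2$. By \eqref{taylor}, (A2) and (A3),
$$\pm\psi(s,x\pm u\nu(x))\ge u-\tfrac12u^2-h>0.$$
Thus $d(x,\Sigma(s))\le h+h^2$. Subdividing the time interval shows that $\Sigma(\cdot)$ is $1$-Lipschitz for the Hausdorff distance, so $|b(\cdot,z)|$ is $1$-Lipschitz. If $b(\cdot,z)$ has opposite signs at two times, then $\psi(\cdot,z)$, and hence $b(\cdot,z)$, vanishes between them. This proves $(iv)$.
\end{proof}

By $(ii)$ and (F2), we have $d_\Sigma(x,y)\le\frac\pi2\|x-y\|$ when $\|x-y\|<2$. Therefore
\begin{equation}\label{qD}
\frac{D(\Sigma)}{2\kappa}\le q(\Sigma)\le\frac12\max\{\pi,D(\Sigma)\}.
\end{equation}

The next lemma turns shortest curves into packings.

\begin{lemma}\label{packing}
If a shortest curve of a $\rho$-prox-regular set $S\subset\R^n$ lies in $\bar B_{\rho a}$, then its length is at most $\pi\rho P_n(a)$.
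\end{lemma}

\begin{proof}
Let $L$ be its length. The points at arc length $0,\pi\rho,2\pi\rho,\dots$ have mutual intrinsic distances at least $\pi\rho$. By (F2), their Euclidean distances are at least $2\rho$. Hence $\lfloor L/(\pi\rho)\rfloor+1\le P_n(a)$.
\end{proof}

\subsection{Key Results}

Both upper bounds rest on the following proposition, which controls distances in $\Sigma$ by distances in $A$ and $E$ with no dependence on $n$. Its proof uses the path-following argument familiar from Sperner's lemma.

\begin{proposition}\label{filling}
Let $x,y\in\Sigma$, and put
$$l:=d_A\big(x-\nu(x),y-\nu(y)\big)+d_E\big(x+\nu(x),y+\nu(y)\big).$$
Then $d_\Sigma(x,y)\le9\pi\kappa(l+6)$.
\end{proposition}

\begin{proof}
Assume that $l<\infty$, and take shortest curves in $A$ and in $E$. The projection onto $\bar B_{\kappa+1}$ is $1$-Lipschitz and maps $E$ into itself, so we may assume that both curves lie in this ball. Cut them into pieces of length at most $1$. We obtain a cyclic list
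$$p_1=x,\quad p_2,\dots,p_{j-1}\in A,\quad p_j=y,\quad p_{j+1},\dots,p_m\in E,$$
where $4\le m\le l+6$ and consecutive points are at distance at most $1$.

Let $J:=\lceil2\kappa+2\rceil$. Form an abstract disc from a central vertex and $J$ concentric cycles, with vertices $(i,k)$ for $1\le i\le m$ and $1\le k\le J$. Join the center to each $(i,1)$, join $(i,k)$ to $(i,k+1)$, and cut each quadrilateral along a diagonal. The resulting triangulation has $m(2J-1)\le9\kappa m$ triangles. Assign the point $0\in\R^n$ to the center and the point $\frac kJp_i$ to $(i,k)$. The three points assigned to any triangle have mutual distances at most $\frac32$.

Call an edge \emph{mixed} if exactly one of its two assigned points belongs to $C$. The segment between these two points meets $\Sigma$; select one point of the intersection. The boundary of the disc has exactly two mixed edges, corresponding to $[p_m,p_1]$ and $[p_j,p_{j+1}]$. For them we select $x$ and $y$.

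Every triangle has either zero or two mixed edges. Declare two mixed edges adjacent if they belong to the same triangle. In this graph, the two boundary edges have degree one and all the other mixed edges have degree two. So the two boundary edges are joined by a path, which uses each triangle at most once. Consecutive selected points along the path lie in the convex hull of the three points assigned to one triangle. Their distance is thus at most $\frac32$, and their intrinsic distance in $\Sigma$ is at most $\pi$ by (F2). Summing gives $d_\Sigma(x,y)\le9\pi\kappa m$.
\end{proof}

The second proposition converts ropes into admissible families without any loss in $\kappa$ or $\tau$.

\begin{proposition}\label{tube}
For $t\in[0,\tau/2]$, let $S(t)\subset\bar B_a\subset\R^n$ be a rope or a single point, and suppose that $S(\cdot)$ is $1$-Lipschitz for the Hausdorff distance. Then $C(t):=2S(t/2)+\bar B_1$ is $\kappa$-admissible for $\kappa=2a+1$, with \textnormal{(A2)} valid on $\R^n$. Moreover,
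$$q(\Sigma(t))\ge\frac{\operatorname{length}S(t/2)}{2\kappa}.$$
\end{proposition}

\begin{proof}
Define
$$\delta(t,z):=d(z,2S(t/2))\qquad\hbox{and}\qquad\psi(t,z):=\int_1^{\delta(t,z)}\min\{u,(2-u)^+\}\,du.$$
Then $\psi$ is continuous and $1$-Lipschitz in $t$, and $\{\psi(t,\cdot)\le0\}=C(t)\subset\bar B_\kappa$.

Fix $t$, and put $F:=2S(t/2)$ and $G:=\{\delta\ge2\}$. The set $F$ is $2$-prox-regular. Let $0<\delta(z)<2$, $p:=\Pi_F(z)$ and $\zeta:=(z-p)/\delta(z)$. The proximal normal inequality gives $p+2\zeta\in G$. As in Lemma~\ref{parallel}, $p+2\zeta$ is the unique nearest point to $z$ in $G$. Hence $G$ is $2$-prox-regular, and
$$\psi=\tfrac12\big(d(\cdot,F)^2-1\big)\ \hbox{ on }\{\delta\le1\},\qquad\psi=\tfrac12\big(1-d(\cdot,G)^2\big)\ \hbox{ on }\{\delta\ge1\}.$$
The two expressions have gradients $z-\Pi_F(z)$ and $\Pi_G(z)-z$, and both equal $\zeta$ where $\delta=1$. So $\psi$ is $\CO^1$ and satisfies (A3).

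Let $z,z'$ be within distance $1$ of a $2$-prox-regular set with projection $\Pi$. Put $w:=\Pi z-\Pi z'$ and $v:=(z-\Pi z)-(z'-\Pi z')$. Adding two proximal normal inequalities gives $\<v,w\>\ge-\frac12\|w\|^2$, whence
$$\|z-z'\|^2=\|v+w\|^2\ge\|v\|^2.$$
Thus $\nabla\psi$ is $1$-Lipschitz on each of $\{\delta\le1\}$ and $\{\delta\ge1\}$. Splitting a segment at a point where $\delta=1$ shows that it is $1$-Lipschitz on $\R^n$.

The boundary $\Sigma=\{\delta=1\}$ consists of the points $p+\zeta$, where $p\in F$ and $\zeta$ is a unit proximal normal at $p$. If $F$ is a point, it is a sphere. Otherwise it consists of two closed hemispheres at the ends of $F$, which are connected because $n\ge2$, and of the points $p+\zeta$ with $\zeta$ orthogonal to the tangent at $p$. Each such $\zeta$ extends to a continuous unit normal field along $F$. This field gives a curve in $\Sigma$ that meets both hemispheres. Hence $\Sigma$ is connected.

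Finally, $\Pi_F$ is $2$-Lipschitz on $C(t)$. It maps a curve in $\Sigma$ joining the two hemispheres to a curve joining the ends of the simple arc $F$. Therefore $D(\Sigma)\ge\frac12\operatorname{length}F=\operatorname{length}S(t/2)$, and \eqref{qD} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{cor}}

Write $P:=P_n(a)$. We bound the number $l$ of Proposition~\ref{filling}. The set $\{x-\nu(x):x\in\Sigma\}$ is connected, so it lies in one component of $A$. Since $A\subset\bar B_{2a}$ is $2$-prox-regular, Lemma~\ref{packing} bounds the first term of $l$ by $2\pi P$.

The set $\{x+\nu(x):x\in\Sigma\}$ likewise lies in one component of $E$. This component is unbounded. Indeed, if $x^*$ is a point of $C$ of maximal norm, then $\nu(x^*)=x^*/\|x^*\|$, and the outward ray from $x^*+\nu(x^*)$ lies in $E$.

Given $x\in\Sigma$, follow a shortest curve of $E$ from $x+\nu(x)$ to a point outside $\bar B_{2a}$. Stop at the first point $z$ with $\|z\|\ge2a$, which may be the initial point. By Lemma~\ref{packing}, the length covered is at most $2\pi P$. Also, $2a\le\|z\|\le2a+2=\kappa+1$. For every $p\in A$ we have $\|p\|\le\|z\|$, so $u\mapsto\|uz-p\|$ is nondecreasing for $u\ge1$. Since $E=\{d(\cdot,A)\ge2\}$, the radial segment from $z$ to the sphere of radius $\kappa+1$ lies in $E$. Its length is at most $2$, and the sphere also lies in $E$. Hence
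$$l\le2\pi P+2(2\pi P+2)+\pi(\kappa+1).$$
Points placed along a diameter show that $P\ge\max\{1,a\}$, so $\kappa+1\le4P$ and $l+6\le42P$. Proposition~\ref{filling} gives $D(\Sigma)\le1200\kappa P$, and \eqref{upper} follows from \eqref{qD}.

The upper bounds in $(i)$ and $(ii)$ now follow from (F3). For $(i)$ we use that, when $0\le a\le\sqrt2$,
\begin{equation}\label{compare}
\frac{\kappa_*-\kappa}{\sqrt2}\le2-a^2\le\sqrt2\,(\kappa_*-\kappa).
\end{equation}

For the lower bound in $(i)$, take the constants of Example~\ref{ex1} and put
$$L:=\frac{\min\{1,c_0^2\}}{K_0}\,\min\Big\{n,\frac1{2-a^2}\Big\}.$$
Suppose that $L\ge1$. The rope $\Gamma([0,L])$ involves $m\le K_0L\le n$ coordinates, and $c_0^2/m\ge2-a^2$. By property (a), it lies at the constant distance $\sqrt{2-c_0^2/m}\le a$ from the point $\frac{c_0}m(1,\dots,1)\in\R^m$. A translate of it is thus a rope of length $L$ in $\bar B_a\subset\R^n$. Proposition~\ref{tube} gives $\beta_n(\kappa)\ge L/(2\kappa)\ge L/8$. This bound is trivial if $L<1$. In view of \eqref{compare}, assertion $(i)$ is proved.

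For $(ii)$, Example~\ref{ex2} and Proposition~\ref{tube} give $\liminf_n\beta_n(\kappa)^{1/n}\ge1/\sin\theta'$. Let $\theta'\downarrow\theta$, and note that $\sin\theta=2\sqrt{a^2-1}/a^2<1$.

In Corollary~\ref{cor}, the upper bounds follow from Lemma~\ref{packing} with $\rho=1$ and from (F3). The lower bounds are given by the ropes just used, or by a unit segment when $L<1$. \qed

\subsection{Proof of Theorem \ref{th2}}

Let $F(t)$ denote either $A(t)$ or $E(t)\cap\bar B_{\kappa+1}$. In the first case, put $Q_t:=\Pi_{A(t)}$. In the second, let $Q_t$ be $\Pi_{E(t)}$ followed by the projection onto $\bar B_{\kappa+1}$. In both cases $Q_t$ takes its values in $F(t)$ and fixes $F(t)$. For $h<2$, it is $\frac2{2-h}$-Lipschitz on the points within distance $h$ of $A(t)$, respectively of $E(t)$.

Let $|t-s|=h<2$. By Lemma~\ref{parallel}$(iii)$--$(iv)$, $Q_t$ moves each point of $F(s)$ by at most $h$, and $Q_s$ moves each point of $F(t)$ by at most $h$. Two points of $F(t)$ can thus be joined by two segments of length at most $h$ and a curve in $F(s)$. The whole curve stays within distance $h$ of $F(t)$. Applying $Q_t$ gives $D(F(t))\le\frac2{2-h}(D(F(s))+2h)$, that is,
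$$D(F(t))+4\le\frac2{2-h}\big(D(F(s))+4\big).$$
Iterating with $h=\tau/N$ and letting $N\to\infty$, we get
\begin{equation}\label{iterate}
D(F(\tau))+4\le e^{\tau/2}\big(D(F(0))+4\big).
\end{equation}

Put $q_0:=q(\Sigma(0))$. Take the segment between two points of $F(0)$. If it meets $\Sigma(0)$, replace the part between its first and last points in $\Sigma(0)$ by a shortest curve of $\Sigma(0)$. The new curve has length at most $2\kappa+2+2\kappa q_0$. It lies in $\{b(0,\cdot)\le0\}$ in the first case and in $\{b(0,\cdot)\ge0\}$ in the second, and $Q_0$ is $2$-Lipschitz there. Hence
$$D(F(0))+4\le2(2\kappa+2+2\kappa q_0)+4\le16\kappa q_0.$$
By \eqref{iterate}, the number $l$ of Proposition~\ref{filling} satisfies $l+6\le32\kappa q_0e^{\tau/2}$ at time $\tau$. So $D(\Sigma(\tau))\le288\pi\kappa^2q_0e^{\tau/2}$, and \eqref{qD} gives \eqref{growth}. The bound for $\kappa<\kappa_*$ is contained in Theorem~\ref{th1}$(i)$.

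Now let $\kappa\ge\kappa_*$. Inequality \eqref{growthlow} is trivial for $\tau<2$, so assume that $\tau\ge2$. Take $Y_n$ from Example~\ref{ex3} with $t_1:=\tau/2-1$, and define
$$S(t):=\begin{cases}Y_n(0,[0,t]),&0\le t\le1,\\ Y_n(t-1,[0,1]),&1\le t\le\tau/2.\end{cases}$$
Proposition~\ref{tube} applies, and $C(0)$ is a unit ball because $S(0)$ is a point. Letting $n\to\infty$ gives $\beta^\circ(\kappa,\tau)\ge e^{\sigma(\tau/2-1)}/(2\kappa)$. As $p\downarrow1/(a^2-1)$, we have
$$\sigma\longrightarrow\sqrt{1-a^{-2}}=2\lambda(\kappa)\le1.$$
Since $2e<6$, this proves \eqref{growthlow}. The last assertion of the theorem follows because $\lambda(\kappa)\to\frac12$ as $\kappa\to\infty$, while $q(\Sigma(0))=\pi/2$ for a ball. \qed

\subsection{Proof of Proposition \ref{bypass}}

We use the Taylor estimate that serves in \cite{nz2} to compare penalized and exact trajectories, and apply it at both points. Omit $t$, and put $\xi_i(z):=\gamma e^{\gamma\psi_i(z)}$. We have
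\begin{align*}
\<\nabla\psi_i(y),y-x\>&\ge\psi_i(y)-\psi_i(x)-M_\psi\|y-x\|^2,\\
-\<\nabla\psi_i(x),y-x\>&\ge\psi_i(x)-\psi_i(y)-M_\psi\|y-x\|^2.
\end{align*}
Multiply these by $\xi_i(y)$ and $\xi_i(x)$, respectively, and sum over $i$. The left side of \eqref{mono} is then at least
$$\sum_{i=1}^r\big(\xi_i(y)-\xi_i(x)\big)\big(\psi_i(y)-\psi_i(x)\big)-\gamma\big(\Phi(x)+\Phi(y)\big)M_\psi\|y-x\|^2.$$
The sum is nonnegative because the exponential is increasing, and $\gamma(\Phi(x)+\Phi(y))\le4M/\eta$. \qed

\section{Conclusions}\label{concl}

Under (A1)--(A3), the quasiconvexity estimate of \cite{nour} holds with a constant depending on $\kappa$ alone exactly when $\kappa<1+2\sqrt2$. Up to and including this threshold, the best constant is determined within absolute factors. For every $\kappa$, a dimension-free estimate holds in terms of the initial boundary and the elapsed time, and its exponent $\frac12$ is the best one valid for all $\kappa$. These lower bounds concern the geometry of the constraint sets. They are not lower bounds on the error of the numerical method, whose key inequality is dimension-free by Proposition~\ref{bypass}.

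Two quantities remain undetermined. For fixed $\kappa>\kappa_*$, the base of the exponential growth in $n$ is known only within the range of Theorem~\ref{th1}$(ii)$. For fixed $\kappa\ge\kappa_*$, the rate of growth in $\tau$ is known only to lie between $\lambda(\kappa)$ and $\frac12$. In both cases, the upper and lower values differ by a factor of at most $\sqrt2$.

\end{document}
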